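# User Rankings from Comparisons: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

***Abstract*—Each of $m$ users ranks $n$ items by one of $r$ hidden permutations, and all the rankings must be recovered from pairwise comparisons. Mitliagkas, Gopalan, Caramanis and Vishwanath stated matching sample bounds for this problem. We show that their main theorem, on random sampling, is false as printed, and we prove a corrected version by a short union bound. A greedy decoder, which takes exponential time, attains their order of sample complexity with $\log(rn)$ in place of $\log n$, and this change is necessary. For polynomially related parameters, we determine exactly when their own algorithm succeeds with their own sample count. We also give short proofs of their active-sampling bound and both converses.**

## I. Introduction

A recommender system can ask each user for only a few comparisons. If the population holds few distinct rankings, it can compensate by pooling the answers of like-minded users. The difficulty is to find out whose answers to pool.

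Mitliagkas, Gopalan, Caramanis and Vishwanath [1] studied this problem for a random pool of $r$ rankings. Write $N=\binom n2$. Their Theorem 1 asserts that, for $r=\Theta(m^\gamma)$, their Algorithm 1 recovers every ranking with probability $1-O(1/n)$ from

$$s_0=\big\lceil\max\{(12/\gamma)\,m\log r,\ 2rN\log n\}\big\rceil$$

random samples. That algorithm groups the first unassigned user with every unassigned user who has not contradicted her on a pair sampled from both, and repeats. It then topologically sorts the answers of each group.

**Motivating Example:** Among $s$ random samples, users 1 and 2 are asked about a common pair with probability at most $s^2/(m^2N)$, by a union bound over pairs of samples. If they are not, Algorithm 1 gives them the same ranking. Their true rankings coincide with probability at most $1/r+1/n!$. Hence

$$\mathbb P(\text{Algorithm 1 succeeds})\le \frac{s^2}{m^2N}+\frac1r+\frac1{n!}.\tag{1}$$

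For $m=n^2$, $r=\lceil\sqrt n\rceil$ and $s=O(s_0)$, this tends to zero. **The printed theorem is therefore false, whatever its constants.** The error is in [1, Lemma 7], where the probability that a sample lands in a set of $Z$ pairs is taken to be $Z$ instead of $Z/N$.

We repair the theorem by testing users against candidate permutations, so that no two given users need a common pair. Clustering and learning then become a single step. The proof uses only the chance of missing a set of entries, the binomial theorem, a geometric series and two textbook tail bounds. It dispenses with the martingale, the occupancy lemma and the sample-load estimates of [1]. Our converses need neither typicality nor waiting-time estimates.

The repair has a cost: the new decoder searches over all permutations. We do not obtain the efficient, order-optimal algorithm announced in [1] for all parameters. We do prove a guarantee for the efficient Algorithm 1 when the users' samples overlap enough.

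We know of no other proof or correction of the theorems of [1]. The closest earlier method is that of Xu et al. [2], who analyze block-constant binary matrices by repeatedly removing a largest set of users with no disagreements. Our decoder is the analogue for permutations, and is also a form of greedy consensus fitting [3]. The union bound over hypotheses is the Occam argument [4], organized by distance from the truth as in [5]. The role of consecutive items, and the counting of an algorithm's outputs, come from [1].

The overlap obstruction behind (1) is known in related models [2], [6], and Even [6] gives evidence of a computational gap in one of them. Wu et al. [7] obtain efficient approximate recovery for Bradley–Terry mixtures.

**Organization:** Section II gives the model, Section III the results and Section IV the proofs.

**Notation:** Logarithms are natural unless marked. We write $d(\sigma,\tau)$ for the number of item pairs that $\sigma,\tau\in\mathcal S_n$ order differently. This metric is also the least number of adjacent swaps taking $\sigma$ to $\tau$.

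## II. Recovering Rankings: Setup

**Model:** A pool $\rho_1,\dots,\rho_r$ is drawn independently and uniformly from $\mathcal S_n$. Each user $u\in[m]$ independently receives a uniform label $j\in[r]$ and has ranking $\pi_u=\rho_j$. The users with label $j$ form the *cluster* $C_j$.

An *entry* consists of a user and a pair of items. Sampling it reveals how that user orders that pair. *Random sampling* draws $s$ of the $mN$ entries independently and uniformly. *Active sampling* lets the algorithm choose up to $s$ entries adaptively. An algorithm *succeeds* if it outputs every $\pi_u$, and $P_{\rm succ}$ is the probability of this.

A user *accepts* $\sigma$ if none of her sampled answers contradicts $\sigma$.

The asymptotic converses are stated for

$$n\to\infty,\qquad re^{-m/r}\to0,\qquad r^2/n!\to0.\tag{2}$$

These conditions ensure that, with probability tending to one, the pool members are all used and all distinct. The converse arguments in [1] rely on this too.

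## III. Algorithms, Results and Implications

### A. Recovery from Random Samples

> **Algorithm G**
>
> **Input:** The sampled entries and their values.
>
> **Output:** A ranking for every user.
>
> 1. Find a permutation accepted by as many remaining users as possible.
> 2. Assign it to those users and remove them.
> 3. Repeat until no user remains.

**Theorem 1 (Random Sampling, Achievability).** *Let $n\ge111$, $0<\delta<1$ and $0<\varepsilon\le1/2$. Put*

$$\eta=r^2e^{-n/100}+re^{-\delta^2m/(2r)},$$

*omitting the second term if $r\ge(1-\delta)m$. Suppose that*

$$s\ge\frac{rN\log(rn/\varepsilon)}{1-\delta}.\tag{3}$$

*Then the failure probability is at most $6\varepsilon+1/n+\eta$:*

*(a) for Algorithm G, if $s\ge11\,m\log m$;*

*(b) for Algorithm 1 of [1], if $s\ge7m\sqrt{N\log(mn)}$ and $m\le e^n$.*

*Proof sketch:* A wrong permutation can tie with or beat the nearest true one only by replacing each user it loses from that cluster with an outsider. Outsiders are so far away that allowing for them costs just a factor $e$ in the union bound. See Section IV-A.

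**Theorem 2 (Random Sampling, Converse).** *For $n\ge3$, every algorithm satisfies*

$$P_{\rm succ}\le re^{-m/r}+e^{-\mu/2},\qquad \mu=r\lfloor n/2\rfloor\Big(1-\frac1{rN}\Big)^s.$$

*Under (2), $P_{\rm succ}\to0$ whenever $s\le\max\{(m-r)\log r,\ rN(\log(rn)-w)\}$ with $w\to\infty$.*

*Proof sketch:* Split each ranking into blocks of two consecutive items. Every block that goes unsampled hides a fair coin. See Section IV-B.

For $r\to\infty$, taking $w=\log r$ gives the threshold printed in [1, Theorem 2]. For bounded $r$, we recover the version argued in [1, Section IV-B], where $w$ has order $\sqrt{\log n}$.

**Implications of Theorems 1 and 2:** Let $r=\Theta(m^\gamma)$ with $0<\gamma<1$, and let $n^c\le m\le e^{n/300}$ for a fixed $c>0$. Then $\eta=O(1/n)$ for each fixed $\delta$.

- With $\varepsilon=1/n$, Algorithm G succeeds with probability $1-O(1/n)$ from $O(m\log r+rN\log(rn))$ samples, and this order is optimal. It is the order claimed in [1] whenever $r$ is at most polynomial in $n$.
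- If $m\log m=o(rN\log(rn))$, recovery has a sharp threshold at $rN\log(rn)$ samples.

The next statement concerns the printed count $s_0$, constants included. Say that an algorithm *works* if its success probability from $s_0$ random samples tends to one.

**Corollary (The Printed Sample Count).** *Let $m=\Theta(n^\alpha)$ and $r=\Theta(n^\beta)$, where $0<\beta<\alpha$ and $\gamma=\beta/\alpha$.*

*(i) Algorithm 1 works if and only if $\beta<1$ and $\alpha-\beta\le1$.*

*(ii) Algorithm G works if $\beta<1$ or $\alpha-\beta>2$.*

*(iii) No algorithm works if $\beta\ge1$ and $\alpha-\beta<2$.*

The experiments in [1] have $\alpha=1$ and $\beta\in\{1/4,1/2\}$, so they lie in the range where Algorithm 1 works.

### B. Recovery from Active Samples

Binary insertion sort inserts items $1,\dots,n$ in turn, locating each by bisection. It uses at most $n\lceil\log_2n\rceil$ comparisons.

> **Algorithm S**
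>
> **Input:** An integer $k$ and query access to the users.
>
> **Output:** A ranking for every user.
>
> 1. Run binary insertion sort on each user for $k$ comparisons, or until it finishes if that is sooner.
> 2. Group the users who gave the same answers.
> 3. Finish the sort for one user in each group, and assign the result to the whole group.

**Theorem 3 (Active Sampling, Achievability).** *Algorithm S takes at most $mk+rn\lceil\log_2n\rceil$ samples and fails with probability at most $r^2(2/3)^k$.*

**Theorem 4 (Active Sampling, Converse).** *Under either sampling scheme, every algorithm satisfies*

$$P_{\rm succ}\le\frac{r^2}{n!}+re^{-m/r}+\frac{2^s}{r^{m-r}(n!)^r}.$$

*Under (2), $P_{\rm succ}\to0$ whenever $s\le(m-r)\log_2r+c\,rn\log_2n$ for a fixed $c<1$.*

*Proof sketch:* Each answer in binary insertion is a nearly fair bit, while $s$ answers allow at most $2^s$ outputs. See Sections IV-C and IV-D.

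**Implications of Theorems 3 and 4:**

- Taking $k=\lceil8\log r\rceil$ gives $O(m\log r+rn\log n)$ samples and failure probability at most $1/r$. This is the rate derived in [1, Section IV-C], now without any growth condition.
- Taking $k=\lceil3\log(r^2n)\rceil$ gives failure probability at most $1/n$. For $r=\Theta(m^\gamma)$ the order of the sample count is unchanged, because $m\log n\le m\log m+n\log n$.
- Taking $c=\log2$ gives the converse at the sum of the two terms whose maximum appears in [1, Theorem 4].

## IV. Proofs of the Results

### A. Proof of Theorem 1

Put $b=\lceil(1-\delta)m/r\rceil\le m$. Call the pool and labels *regular* if $d(\rho_i,\rho_j)\ge2N/5$ for all $i\ne j$ and every nonempty cluster has at least $b$ users.

**Lemma 1.** *The pool and labels are regular with probability at least $1-\eta$.*

*Proof:* The distance $d(\rho_i,\rho_j)$ is distributed as the number of inversions of a uniform permutation. By the inversion table [8, Section 5.1.1], this is a sum of independent variables uniform on $\{0,\dots,h\}$, for $h=1,\dots,n-1$. Its mean is $N/2$, and $\sum h^2=N(2n-1)/3$. Hoeffding's inequality [9] gives

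$$\mathbb P\big(d(\rho_i,\rho_j)<2N/5\big)\le\exp\Big(-\frac{2(N/10)^2}{\sum h^2}\Big)\le e^{-n/100}.$$

Each $|C_j|$ is binomial with mean $m/r$, so the Chernoff bound [10] gives $\mathbb P(|C_j|<b)\le e^{-\delta^2m/(2r)}$. If $r\ge(1-\delta)m$, then $b=1$ and the size condition is automatic. A union bound finishes the proof. ∎

Fix a regular pool and labels. Call a permutation *true* if it is some user's ranking, and *wrong* otherwise.

Let $p=s/(mN)$. A fixed set of $a$ entries is missed with probability $(1-a/(mN))^s\le e^{-pa}$. Hence, for any set $U$ of users and any permutation $\sigma$,

$$\mathbb P(\text{every user in }U\text{ accepts }\sigma)\le\exp\Big(-p\sum_{u\in U}d(\pi_u,\sigma)\Big).\tag{4}$$

Also, (3) gives $e^{-pb}\le\varepsilon/(rn)$.

*Proof of (a):* We have $pN\ge11\log\max\{m,n\}$. For $m\ge n$ this is the hypothesis. For $m<n$ we have $b<n$, so $pN\ge(N/n)\,pb\ge11\log n$.

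*Step 1: True permutations.* By (4), the probability that some user accepts a true permutation other than her own is at most $m^2e^{-2pN/5}\le1/n$.

*Step 2: Wrong permutations.* In each nonempty cluster $C_j$, fix a set $B_j$ of $b$ users. Given a wrong $\sigma$, fix a nearest true permutation $\rho_j$ and define the *level* of $\sigma$ as

$$k=\min\{d(\sigma,\rho_j),\,n\}\ge1.$$

At most $rn^k$ permutations have level $k$. For $k<n$ this follows by counting sequences of adjacent swaps, and for $k=n$ from $n!\le n^n$.

Call the users not in $C_j$ *outsiders*. Call $\sigma$ *dangerous* if, among $B_j$ and the outsiders together, at least $b$ users accept it.

The ranking of each user in $B_j$ is at distance at least $k$ from $\sigma$. For an outsider $u$, the triangle inequality and the choice of $\rho_j$ give

$$d(\pi_u,\sigma)\ge\tfrac12d(\pi_u,\rho_j)\ge N/5\ge k+2N/11,$$

where the last step uses $n\ge111$.

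There are at most $\binom bt m^t$ ways to choose $t$ outsiders and $b-t$ users of $B_j$. Since $e^{-2pN/11}\le m^{-2}$, inequality (4) gives

$$\mathbb P(\sigma\text{ is dangerous})\le\sum_{t=0}^b\binom bt m^t\,e^{-pbk}m^{-2t}=\Big(1+\frac1m\Big)^be^{-pbk}\le e\Big(\frac{\varepsilon}{rn}\Big)^k.$$

So a dangerous permutation exists with probability at most

$$er\sum_{k\ge1}(\varepsilon/r)^k\le2e\varepsilon<6\varepsilon.$$

*Step 3: The greedy choice.* Suppose neither bad event occurs. Assume inductively that the remaining users form a union of clusters. By Step 1, each true permutation is accepted by exactly its own cluster. Let $\sigma$ be wrong, with $j$ as in Step 2.

- If $C_j$ remains, then at most $|C_j\setminus B_j|+b-1<|C_j|$ users accept $\sigma$.
- If $C_j$ has been removed, then fewer than $b$ remaining users accept $\sigma$, which is less than the size of any remaining cluster.

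In either case $\sigma$ is not chosen. The algorithm therefore picks the true permutation of a remaining cluster and assigns it to exactly that cluster. This completes the induction. ∎

*Proof of (b):* Fix two users in different clusters. Let $F$ be the event that no pair on which they differ is sampled from both.

We use Poissonization [10], replacing $s$ by an independent Poisson number $T$ of mean $s/2$. Extra samples only make $F$ less likely, and $\mathbb P(T\le s)\ge1/2$ by Markov's inequality. Thus $\mathbb P(F)$ is at most twice its value with $T$ samples.

With $T$ samples, entries are seen independently, each with probability $q=1-e^{-p/2}$. The hypotheses give $x:=7\sqrt{\log(mn)/N}\le\min\{p,1\}$, so $q\ge1-e^{-x/2}\ge x/3$. Therefore

$$\mathbb P(F)\le2(1-q^2)^{2N/5}\le2e^{-2Nx^2/45}\le2(mn)^{-2}.$$

Users in the same cluster never contradict each other. By a union bound over pairs of users, Algorithm 1 finds the clusters except with probability $n^{-2}$.

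A given pair of consecutive items of a true $\rho_j$ goes unsampled in $C_j$ with probability at most $e^{-pb}\le\varepsilon/(rn)$. So, except with probability $\varepsilon$, all such pairs are sampled. Each topological order is then unique and correct. ∎

**Remark.** The proof in [1] allows $m^3=O(e^n)$. Part (a) extends to $r\le e^{Kn}$, for any fixed $K$, with a larger constant. Counting inversion tables gives

$$\mathbb P\big(d(\rho_i,\rho_j)\le\lambda N\big)\le\frac1{n!}\binom{\lfloor\lambda N\rfloor+n}{n}\le\big(e^2(\lambda/2+1/n)\big)^n.$$

This is at most $r^{-2}e^{-n}$ for small $\lambda=\lambda(K)>0$ and large $n$. The same proof then applies with $\lambda$, $5/\lambda$ and $e^{-n}$ in place of $2/5$, $11$ and $r^2e^{-n/100}$.

### B. Proof of Theorem 2

Some cluster is empty with probability at most $re^{-m/r}$. Fix labels for which none is.

Cut each $\rho_j$ into blocks occupying ranks $\{1,2\},\{3,4\},\dots$, leaving the last item alone if $n$ is odd. Tell the algorithm the labels and the whole pool, except for the order inside each block. These orders are $r\lfloor n/2\rfloor$ independent fair bits, and success requires all of them.

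The bit of a block of $\rho_j$ affects only the $|C_j|$ entries that combine this block with a user of $C_j$. Call these entries the block's *cell*. Distinct cells are disjoint. If $X$ cells are missed, their bits remain independent and uniform given everything the algorithm sees. Its success probability is thus at most $\mathbb E\,2^{-X}$. By convexity,

$$\mathbb EX=\lfloor n/2\rfloor\sum_{j=1}^r\Big(1-\frac{|C_j|}{mN}\Big)^s\ge\mu.$$

We next use the negative dependence of empty bins [11], in a form that is quick to prove. Let $I_i$ indicate that cell $i$ is missed, and let $Y=\prod_{i\ge2}2^{-I_i}$. Conditioning on $I_1=1$ amounts to redrawing, uniformly outside cell 1, each sample that fell in it. This cannot decrease $Y$, so $\mathbb E[I_1Y]\ge\mathbb EI_1\,\mathbb EY$. Hence

$$\mathbb E\,2^{-X}=\mathbb E\big[(1-I_1/2)Y\big]\le(1-\mathbb EI_1/2)\,\mathbb EY.$$

Induction gives $\mathbb E\,2^{-X}\le e^{-\mathbb EX/2}\le e^{-\mu/2}$, which proves the inequality.

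If $s\le rN(\log(rn)-w)$, then

$$\mu\ge r\lfloor n/2\rfloor e^{-s/(rN-1)}\ge(1/2-o(1))e^w\to\infty.$$

The case $s\le(m-r)\log r$ follows from Theorem 4, proved independently below. ∎

### C. Proof of Theorem 3

Users with the same ranking give the same answers. So there are at most $r$ groups, which gives the sample count.

Run binary insertion on a uniform permutation. The slot of each new item is uniform and independent of the order of the earlier items. Before any comparison, that slot is therefore conditionally uniform on an interval of $h\ge2$ slots. The comparison splits the interval into parts of sizes $\lfloor h/2\rfloor$ and $\lceil h/2\rceil$, so either answer has conditional probability at most $2/3$. Any given string of $k$ answers thus has probability at most $(2/3)^k$.

The algorithm fails only if two unequal pool members give the same answers. Such a string has length $k$, since a finished sort determines the permutation. The pool members are independent, so a union bound over pairs gives $r^2(2/3)^k$. ∎

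**Remark.** Algorithm 2 of [1] instead groups users by their answers on $k$ common random pairs. Such pairs fail to separate two permutations at distance at least $2N/5$ with probability at most $(3/5)^k$. By the tail bound in Lemma 1, that algorithm, sorting by binary insertion, has the same sample bound and fails with probability at most $r^2(e^{-n/100}+(3/5)^k)$.

### D. Proof of Theorem 4

The pool and labels are uniform over $(n!)^rr^m$ outcomes. Call an outcome *proper* if the pool members are distinct and every label is used. Improper outcomes have total probability at most $r^2/n!+re^{-m/r}$.

Fix the algorithm's coins, and also the sample positions if they are random. The algorithm then has at most $2^s$ possible outputs. The list $(\pi_u)_{u\in[m]}$ determines a proper outcome up to renaming the labels. So each output is correct for at most $r!\le r^r$ proper outcomes, which proves the inequality.

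For the stated range of $s$, its last term is at most $(n^{cn}/n!)^r\to0$. ∎

### E. Proof of the Corollary

Here $\eta\to0$ for every fixed $\delta$. Also $(12/\gamma)\log r=(12+o(1))\log m$, so $s_0\ge11m\log m$ for large $n$.

If $\beta<1$, choose $\delta$ with $1+\beta+\delta<2(1-\delta)$ and put $\varepsilon=n^{-\delta}$. If $\alpha-\beta>2$, put $\delta=1/2$ and $\varepsilon=1/n$. In either case $s_0$ satisfies (3) for large $n$, and Theorem 1(a) gives (ii).

If $\beta\ge1$ and $\alpha-\beta<2$, then eventually $s_0=\lceil2rN\log n\rceil$. Thus $\mu\sim r/(2n)$ stays bounded away from zero, and Theorem 2 gives (iii).

For (i), suppose first that $\alpha-\beta>1$. Then $s_0=o(mn)$, and Algorithm 1 does not work, by (1). Otherwise $m\sqrt{N\log(mn)}=O(rN\sqrt{\log n})=o(s_0)$. The algorithm then works for $\beta<1$ by Theorem 1(b), and does not work for $\beta\ge1$ by (iii). ∎

## V. Conclusion

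In the regimes above, recovering all rankings takes $\Theta(m\log r+rN\log(rn))$ random comparisons, or $\Theta(m\log r+rn\log n)$ active ones. The clustering rule of [1] does not attain the random-sampling bound in general. A greedy rule does, by a union bound over single permutations. We leave open whether a polynomial-time algorithm attains it throughout.
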